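# How Many LLM Surrogates Can Improve a Forecast? A Sharp Minimax Threshold for the Gaussian LLM-CPI Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Lv, Sun and Wang (2025) forecast inflation with the help of $K$ surrogate series generated by large language models (LLMs). For fixed $K$, their asymptotic efficiency gain is $1/(1-r)$, where $r$ is the squared multiple correlation between the target and surrogate innovations. We determine how far $K$ can grow with the sample size $T$. We work in their Gaussian model without exogenous covariates, with fixed lag orders and horizon. The worst case is taken over surrogate VAR($q$) models with spectral radius at most $\rho$ and with $r$ fixed. The threshold is
$$K^*=T\min\Big\{\frac1{q+1},\ \frac{1-\rho}{q(1+\rho)}\Big\}.$$
For fixed $\rho$ and $K\ge(1+\delta)K^*$, no point forecast or valid prediction interval can guarantee more than an exponentially small improvement over ignoring the surrogates. For $K\le(1-\delta)K^*$, an explicit forecast asymptotically guarantees a constant improvement, and it attains the full gain if also $K=o(T)$. When $\rho\to1$ and $(1-\rho)\sqrt T\to\infty$, the minimax efficiency jumps from $1/(1-r)$ to $1$ at $K^*$. The lower bound that involves $\rho$ holds even with known isotropic surrogate noise and bounded coefficient matrices.

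*Running title*: Limits of LLM-CPI

## 1 Introduction

A new surrogate for an economic indicator now costs little more than a new prompt, while the official series still gains one observation a month. The LLM-CPI method of Fan et al. (2025) combines the two sources. It fits an autoregression to the consumer price index (CPI) and a vector autoregression (VAR) to the surrogates, and it uses the surrogate innovations to predict the CPI innovation. Its asymptotic efficiency gain is $1/(1-r)$. This formula does not involve the surrogate dynamics, and it can only increase when a surrogate is added.

It is therefore tempting to use many surrogates. Fan et al. (2025) have 60 months of data and compress their daily index into $K=3$ series. Keeping the daily values would give $K\approx30$. Using several LLMs, as they propose for future work, would multiply $K$ again. This raises our question: how many surrogates can any method use before the guaranteed gain disappears?

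Counting parameters suggests that the limit is $(q+1)K\approx T$. We show that there is a second limit,
$$qK\approx T\,\frac{1-\rho}{1+\rho},$$
which comes first whenever $\rho>1/(2q+1)$. The right-hand side is the familiar effective sample size for the mean of an AR(1) process. Here it is the exact location of a phase transition. Beyond it, the newest surrogate innovations can no longer be separated from the surrogates' own dynamics, even though $T$ may be a large multiple of $K$.

### 1.1 Related works

The first related literature concerns inference with machine-generated surrogates (Angelopoulos et al., 2023; McCaw et al., 2024). Fan et al. (2025) brought the joint-modeling approach to time series, with $K$ fixed. Mani et al. (2025) showed that PPI++, a prediction-powered estimator for independent data, can lose in finite samples despite its asymptotic guarantee. The preprint arXiv:2612.17743 quantifies the first-stage cost of using auxiliary innovations to estimate the target's autoregressive coefficients. Our lower bound concerns all forecasting procedures, with $K$ growing.

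The closest results concern regression on dependent covariates. Bresler et al. (2020), Ziemann and Tu (2022) and Tu et al. (2024) give error rates and burn-in times up to constant or logarithmic factors, with the error measured on an independent copy of the covariates. Tieplova et al. (2025) obtain exact high-dimensional limits when the transition matrix is diagonal. Ing et al. (2010) found a term in the forecast error that is quadratic in the number of unit roots. These works do not give a sharp sample size threshold over all transition matrices with a given spectral radius.

Chains of Jordan type are known to be difficult in system identification. Tsiamis and Pappas (2021) used weakly coupled chains with degenerate noise to prove exponential lower bounds for parameter estimation. Naeem and Pajic (2023) studied the sample covariance of a Jordan block with isotropic noise. Our example is also such a chain. What is new is its exact critical sample size, and the exponential loss of information at the end of any shorter sample.

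### 1.2 Our innovations

Theorem 1 bounds the information that the data carry about the future target innovations above the threshold. Theorem 2 shows that the threshold cannot be lowered, by constructing a forecast that helps below it. Theorem 3 collects the resulting phase transitions.

Both directions rest on one Gaussian identity, a smoothed form of the Kac–Rice formula. It converts questions about the design matrix into questions about how small a trigonometric polynomial can be. Above the threshold, the strong Szegő theorem shows that the Gram determinant collapses, and subharmonicity shows that the collapse must affect the last observations. Below the threshold, the same identity rules out a collapse in every model.

We borrow several classical devices:

- time–frequency dimension counting (Landau, 1967);
- the Laguerre basis (Wahlberg, 1991) and Hartley's kernel $\cos+\sin$;
- telescoping of log-determinants (Lai and Wei, 1982);
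- averaging over window lengths, as in Han et al. (2021).

## 2 The joint time-series model and its minimax efficiency

Fix integers $p,q,h\ge1$, a number $r\in(0,1)$, and the coefficients $\alpha\in\mathbb R^p$ of a stable autoregression. The target $y_t\in\mathbb R$ and the surrogates $s_t\in\mathbb R^K$ are the stationary solutions of
$$y_t=\sum_{l=1}^p\alpha_ly_{t-l}+\epsilon_t,\qquad s_t=\sum_{l=1}^qA_ls_{t-l}+\xi_t.\tag{1}$$
The vectors $(\epsilon_t,\xi_t^\top)^\top$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ positive definite and $\operatorname{Var}(\epsilon_t)=1$. This is the model of Fan et al. (2025) without exogenous covariates.

Write $\Sigma_{SS}=\operatorname{Var}(\xi_t)$ and $\Sigma_{ST}=\operatorname{Cov}(\xi_t,\epsilon_t)$, and decompose
$$\epsilon_t=u_t+e_t,\qquad u_t=\Sigma_{ST}^\top\Sigma_{SS}^{-1}\xi_t.$$
The sequence $(e_t)$ is independent of the whole surrogate process. For $\rho\in[0,1)$, let $\mathcal P(K,\rho)$ consist of all models (1) in which $\operatorname{Var}(u_t)=r$ and the companion matrix of $(A_1,\dots,A_q)$ has spectral radius at most $\rho$.

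As in Fan et al. (2025), the surrogates are observed up to the date being forecast. The data are
$$\mathcal D=\{y_t:1-p\le t\le T\}\cup\{s_t:1-q\le t\le T+h\}.$$
A subscript $F$ denotes restriction to the dates $T+1,\dots,T+h$. Iterating (1) gives
$$y_{T+h}=\mu_T+\psi^\top\epsilon_F,$$
where $\mu_T$ is linear in $y_T,\dots,y_{T-p+1}$. Its coefficients, and the entries of $\psi\in\mathbb R^h$, are polynomials in $\alpha$.

The best forecast that ignores the surrogates is $\mu_T$, with mean squared error $\sigma_h^2=\|\psi\|^2$. Define the *minimax efficiency* and the threshold by
$$\operatorname{Eff}=\frac{\sigma_h^2}{\inf_{\hat y}\sup_{\mathcal P(K,\rho)}\mathbb E(\hat y-y_{T+h})^2},\qquad K^*=T\min\Big\{\frac1{q+1},\frac{1-\rho}{q(1+\rho)}\Big\}.$$
The infimum is over all functions of $\mathcal D$, which may depend on $\alpha$, $r$ and $\rho$. Thus $1\le\operatorname{Eff}\le1/(1-r)$. The upper end is the gain found by Fan et al. (2025).

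## 3 Limits of LLM-powered prediction inference

### 3.1 A hard surrogate model

Let $\mathsf L$ be the lag operator, $k=K-1$ and $d=qk$. The first $k$ surrogates form the chain
$$(1-\rho\mathsf L)^qw_{j,t}=2^{q+1}w_{j-1,t-q}+\xi_{j,t},\qquad j=1,\dots,k,\tag{2}$$
with $w_{0,t}=0$. Collect their lags in $x_t=(w_{j,t-l})_{j\le k,\,1\le l\le q}\in\mathbb R^d$. The last surrogate is
$$s_{K,t}=\beta^\top x_t+\sqrt r\,\epsilon_t+\sqrt{1-r}\,\epsilon_t'.\tag{3}$$
All of $\xi_{j,t},\epsilon_t,\epsilon'_t$ are independent standard normal variables, and only $\beta$ is unknown. The last surrogate therefore carries the signal, plus an unknown carry-over from the others.

The intuition is as follows. Near frequency zero, the $d$ coordinates of $x_t$ behave like $d(1+\rho)/(1-\rho)$ consecutive lags of a single white noise. When that number exceeds $T$, the regression (3) is nearly underdetermined in this frequency band, even if $d$ is far below $T$.

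### 3.2 Lower bounds for all procedures

Let $\operatorname{MI}$ denote mutual information and $\Phi$ the standard normal distribution function.

**Theorem 1.** *(a) Let $\delta\in(0,1]$. There are constants $c,C>0$, depending only on $(\delta,q,h,r)$, with the following property. If*
$$K\ge(1+\delta)\,T\,\frac{1-\rho}{q(1+\rho)},$$
*then there is a prior on $\mathcal P(K,\rho)$ under which*
$$\operatorname{MI}(\epsilon_F;\mathcal D)\le\eta:=C\exp\{-c\min(K,T)^2/T\}.$$
*The prior is supported on models with $\Sigma_{SS}=I$, $\Sigma_{ST}=\sqrt{r/K}\,\mathbf 1$ and $\max_l\|A_l\|\le2^{q+2}$.*

*Consequently $\operatorname{Eff}\le e^{2\eta}$. Moreover, if a prediction set $\mathcal C$ covers $y_{T+h}$ with probability at least $1-\tau$ throughout $\mathcal P(K,\rho)$, then its length satisfies*
$$\sup_{\mathcal P(K,\rho)}\mathbb E|\mathcal C|\ge2\sigma_h\,\Phi^{-1}\big(1-\tau/2-\sqrt{\eta/8}\big)\tag{4}$$
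*whenever the argument of $\Phi^{-1}$ is positive.*

*(b) If $(q+1)(K-1)\ge T+h+q$, then for every $\rho$ we have $\operatorname{Eff}=1$, and (4) holds with $\eta=0$.*

*(c) In all cases,*
$$\operatorname{Eff}\le1+\frac r{1-r}\Big(1-\frac{K-1}{T+h+q}\Big)_+.$$

Part (a) is the main lower bound. Its covariance structure is the one that Fan et al. (2025) use to illustrate their gain, and it may be revealed to the forecaster. With $\eta=0$, the right-hand side of (4) is the length of the usual interval that ignores the surrogates. Parts (b) and (c) are parameter counts, and their proofs use an unknown $\Sigma$.

All three bounds remain valid if deterministic covariates are added to (1), because their coefficients can be set to zero.

### 3.3 Prediction inference below the threshold

Fix $\delta\in(0,1)$ and $a\in(0,1]$. Let $\hat\alpha$ be the Yule–Walker estimate from $y_1,\dots,y_T$. Let $\hat\epsilon_t,\hat\mu_T,\hat\psi$ be the corresponding plug-in quantities. Put
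$$z_t=(s_t^\top,\dots,s_{t-q}^\top)^\top,\qquad\mathcal N=\{n\in\mathbb Z:(1-\delta/2)T\le n\le T\}.$$
For $n\in\mathcal N$, let $Z_n$ have rows $z_t^\top$ and let $\hat\epsilon^{(n)}$ have entries $\hat\epsilon_t$, for $T-n<t\le T$. Define
$$G_n=Z_F(Z_n^\top Z_n)^{-1}Z_F^\top,\qquad\zeta_n=\frac1{\det(I+G_n)},\qquad W_n=\zeta_nZ_F(Z_n^\top Z_n)^{-1}Z_n^\top.$$
Our forecast is
$$\hat y^{(a)}=\hat\mu_T+\frac a{|\mathcal N|}\sum_{n\in\mathcal N}\hat\psi^\top W_n\hat\epsilon^{(n)}.\tag{5}$$
It regresses the target residuals on current and lagged surrogates. It then shrinks the fitted values when the forecast dates have high leverage, and averages over window lengths.

**Theorem 2.** *Let $T\to\infty$, and let $K$ and $\rho$ vary with $T$ subject to $K\le(1-\delta)K^*$.*

*(a) There are $a,c>0$, depending only on $(\delta,q,h,r)$, such that*
$$\limsup_{T\to\infty}\sup_{\mathcal P(K,\rho)}\mathbb E(\hat y^{(a)}-y_{T+h})^2\le(1-c)\sigma_h^2.$$

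*(b) If also $K=o(T)$, then*
$$\sup_{\mathcal P(K,\rho)}\mathbb E(\hat y^{(1)}-y_{T+h})^2\to(1-r)\sigma_h^2.$$
*Let $T\hat\sigma_e^2$ be the residual sum of squares from regressing $\hat\epsilon^{(T)}$ on $Z_T$. The Box–Jenkins interval $\hat y^{(1)}\pm\Phi^{-1}(1-\tau/2)\|\hat\psi\|\hat\sigma_e$ then has coverage tending to $1-\tau$. Its length tends in probability to $2\sqrt{1-r}\,\sigma_h\Phi^{-1}(1-\tau/2)$. Both limits are uniform over $\mathcal P(K,\rho)$.*

Theorem 2 requires no sparsity, no bound on $\|A_l\|$ and no bound on any condition number.

### 3.4 The phase transition

**Theorem 3.** *Let $T\to\infty$.*

*(a) Suppose that $\rho$ is fixed and $K/T\to\kappa$, and write $\kappa^*=K^*/T$.*

- *If $\kappa=0$, then $\operatorname{Eff}\to1/(1-r)$.*
- *If $0<\kappa<\kappa^*$, then $1<\liminf\operatorname{Eff}\le\limsup\operatorname{Eff}<1/(1-r)$.*
- *If $\kappa>\kappa^*$, then $\operatorname{Eff}\le1+e^{-cT}$ for some $c>0$ and all large $T$.*

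*(b) Suppose that $\rho\to1$, $(1-\rho)\sqrt T\to\infty$ and $K/\{(1-\rho)T\}\to\kappa<\infty$. Then*
$$\operatorname{Eff}\to\begin{cases}1/(1-r)&\text{if }\kappa<1/(2q),\\1&\text{if }\kappa>1/(2q).\end{cases}$$

In part (b), the number of surrogates is a vanishing fraction of the sample size. Yet increasing it by one percent across the threshold removes the entire guaranteed gain, however close the fixed value $r$ is to one.

## 4 Discussions

The theorems of Fan et al. (2025) concern a fixed model and are consistent with ours. Our results show that their efficiency formula cannot be used by itself to choose the number of surrogates. Persistence, which is absent from that formula, limits how many surrogates are guaranteed to help.

For $T=60$ and $q=1$, the threshold $K^*$ is $20$ at $\rho=0.5$, about $7$ at $\rho=0.8$, and about $3$ at $\rho=0.9$. These figures are only indicative, since the theory is asymptotic. The lower bound is also a worst-case statement. The chain (2) has a strongly non-normal transition matrix, and its stationary variances grow exponentially along the chain. We do not claim that the Weibo series of Fan et al. (2025) behave in this way.

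Several questions remain. We do not determine the value of $\operatorname{Eff}$ in the middle phase of Theorem 3(a), or its behavior at the threshold. We do not locate the transition when $1-\rho=O(T^{-1/2})$. Our proof of Theorem 2 uses Gaussianity and does not cover exogenous covariates.

---

# Supplementary Material

This supplement proves Theorems 1–3. An integral without limits is over $\omega\in[0,2\pi)$ with respect to $d\omega/2\pi$, and $|\mathcal B|$ is the measure of a set $\mathcal B$ of frequencies. Spectral densities are normalized to integrate to the covariance. For functions on the unit circle, $\|\cdot\|$ is the $L^2$ norm. We write $\log^\pm x=\max(\pm\log x,0)$. For $g\in\mathbb R^n$, let
$$\hat g(z)=\sum_{j=0}^{n-1}g_{n-j}z^j,\qquad P_g(\omega)=\frac{|\hat g(e^{i\omega})|^2}n.$$

## A Proofs of main results

### A.1 Preliminaries

We use two classical results (Simon, 2005, Chapters 2 and 6).

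The *Szegő–Kolmogorov formula* states that a scalar stationary process with spectral density $f$ has one-step prediction error variance $\exp\int\log f$.

Let $\mathsf T_n(f)$ be the $n\times n$ Toeplitz matrix with symbol $f$. For a smooth real function $V$ with Fourier coefficients $V_j$, put $\mathcal E(V)=\sum_{j\ge1}j|V_j|^2$. The *strong Szegő theorem* states that $\log\det\mathsf T_n(e^V)-n\int V\to\mathcal E(V)$. This sequence is nondecreasing, because $\det\mathsf T_{n+1}/\det\mathsf T_n$ is a prediction error variance from a finite past and so is at least $\exp\int V$. Hence, for all $n$,
$$\log\det\mathsf T_n(e^V)\le n\int V+\mathcal E(V).\tag{A.1}$$
The quantity $\mathcal E(V)$ is a constant multiple of the Dirichlet integral of the harmonic extension of $V$. It is therefore invariant under Möbius automorphisms of the disk.

**Lemma 1.** *Let $x_t\in\mathbb R^d$ be a stationary VAR(1) whose transition matrix $A$ has spectral radius at most $\rho$. Suppose that its covariance $\Gamma$ is invertible, and let $f$ be its spectral density. Then $\operatorname{tr}(\Gamma^{-1}f)\le d(1+\rho)/(1-\rho)$ at every frequency.*

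*Proof.* The autocovariance at lag $j\ge0$ is $A^j\Gamma$. If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $A$, then
$$\operatorname{tr}(\Gamma^{-1}f(\omega))=\sum_{j\in\mathbb Z}\operatorname{tr}(A^{|j|})e^{-ij\omega}=\sum_{l=1}^d\operatorname{Re}\frac{1+\lambda_le^{-i\omega}}{1-\lambda_le^{-i\omega}}.$$
Each term is at most $(1+\rho)/(1-\rho)$. ∎

**Lemma 2.** *Let the rows of $X$ be $n$ consecutive values of a centered stationary Gaussian vector process with spectral density $f$. For $\lambda>0$, put $Q=(I+XX^\top/\lambda)^{-1}$ and $\nu_Q=N(0,Q)$. Let $g\sim N(0,I_n)$ and $\Gamma_g=n\int P_gf$. Then, for every Borel set $\mathcal S\subset\mathbb R^n$,*
$$\mathbb E\big[\det(\lambda I+X^\top X)^{-1/2}\,\nu_Q(\mathcal S)\big]=\mathbb E\big[\mathbf 1_{\mathcal S}(g)\det(\lambda I+\Gamma_g)^{-1/2}\big].$$

*Proof.* Take $g$ independent of $X$, and consider $\mathbb E[\mathbf 1_{\mathcal S}(g)\exp\{-\|X^\top g\|^2/(2\lambda)\}]$. Integrating first over $g$ gives $\det(I+X^\top X/\lambda)^{-1/2}\nu_Q(\mathcal S)$. Given $g$, the vector $X^\top g$ is $N(0,\Gamma_g)$. So integrating first over $X$ gives $\mathbf 1_{\mathcal S}(g)\det(I+\Gamma_g/\lambda)^{-1/2}$. Equate the expectations and cancel the common power of $\lambda$. ∎

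### A.2 Proof of Theorem 1

Put $n=T+h+q$. We use two lemmas about the chain (2), which are proved in Sections A.3 and A.4.

**Step 1: reduction to the last rows of the design.** Consider any model of the form (3) in which $x_t$ is a function of the first $K-1$ surrogate series, and these series are independent of $(\epsilon_t,\epsilon'_t)_t$. Let $X$ have rows $x_t^\top$ for $1-q\le t\le T+h$, numbered $1,\dots,n$. Draw $\beta\sim N(0,(1-r)\lambda^{-1}I)$.

Reveal to the forecaster the first $K-1$ series and all $\epsilon_t$ with $t\le T$. These are independent of $\epsilon_F$. The rest of $\mathcal D$ amounts to the vector
$$\sqrt r\,(0,\epsilon_F^\top)^\top+X\beta+\sqrt{1-r}\,\epsilon'.$$
Given what was revealed, the sum of the last two terms is $N(0,(1-r)Q^{-1})$, with $Q$ as in Lemma 2. Let $Q_F$ be the last $h\times h$ diagonal block of $Q$. Given the enlarged data, $\epsilon_F$ is Gaussian with covariance
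$$\Big(I+\frac r{1-r}Q_F\Big)^{-1}.\tag{A.2}$$
It follows that
$$\operatorname{MI}(\epsilon_F;\mathcal D)\le\frac12\mathbb E\log\det\Big(I+\frac r{1-r}Q_F\Big)\le\frac r{2(1-r)}\,\mathbb E\operatorname{tr}Q_F.\tag{A.3}$$

**Step 2: normalizations for part (a).** We may assume $K\le2T$. Otherwise we use the construction with $2T$ surrogates and append independent white noises.

We may also assume that $K^2/T$ exceeds any prescribed constant. Otherwise the model with $A_l=0$ has $\operatorname{MI}=-(h/2)\log(1-r)$, which suffices after enlarging $C$. In particular, $K$ and $T$ are both large.

Put $m=d(1+\rho)/(1-\rho)$. The hypothesis now gives $m\ge(1+\delta/2)n$. Since $d<2qn$ and the class shrinks as $\rho$ decreases, we may decrease $\rho$ until $m\le2qn$. We therefore have
$$(1+\delta/2)n\le m\le2qn,\qquad d^2\ge L_0n,\tag{A.4}$$
where $L_0$ is a constant as large as we wish. Then $d$ is large, $d\le2qn$ and $n\le d^2$.

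Use the chain (2), take $\lambda=4d(1-r)$, and let $\Gamma=\operatorname{Var}(x_t)$.

**Lemma 3.** *The matrix $\Gamma$ is invertible. There is $c_1=c_1(\delta,q)>0$ such that, under (A.4) with $L_0$ large,*
$$\Delta:=\frac{\det(\lambda I+X^\top X)}{\det\Gamma}\le e^{-c_1d^2}$$
*with probability at least $1-e^{-c_1d}$.*

**Lemma 4.** *Under (A.4) with $L_0$ large, $\mathbb E\operatorname{tr}Q_F\le Ce^{-cd^2/n}$.*

**Step 3: the prior.** By (A.3) and Lemma 4, the prior $\beta\sim N(0,I/(4d))$ gives $\operatorname{MI}\le Ce^{-cd^2/n}$. Now condition on the event $\mathcal A=\{\|\beta\|\le1\}$.

A Chernoff bound gives $\mathbb P(\mathcal A^c)=\mathbb P(\chi_d^2>4d)\le e^{-d/2}$. So $\mathbf 1_{\mathcal A}$ has entropy at most $Ce^{-d/4}$. By the chain rule,
$$\mathbb P(\mathcal A)\operatorname{MI}(\epsilon_F;\mathcal D\mid\mathcal A)\le\operatorname{MI}(\epsilon_F;\mathcal D,\mathbf 1_{\mathcal A})\le\operatorname{MI}(\epsilon_F;\mathcal D)+Ce^{-d/4}.$$
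Since $d\ge d^2/(2qn)$ and $d^2/n\ge cK^2/T$, the conditioned prior satisfies the asserted information bound.

The system (2)–(3) is triangular, with $\det(I-\sum_lA_lz^l)=(1-\rho z)^d$. Its spectral radius is thus $\rho$. On $\mathcal A$, we have $\|A_l\|\le2^q+2^{q+1}+1\le2^{q+2}$. Also $\Sigma_{SS}=I$ and $\|\Sigma_{ST}\|^2=r$. An orthogonal change of the surrogate coordinates makes $\Sigma_{ST}=\sqrt{r/K}\,\mathbf 1$ and preserves all these properties.

**Step 4: forecasts and prediction sets.** Under the prior, $U=y_{T+h}-\mu_T$ is $N(0,\sigma_h^2)$ and $\operatorname{MI}(U;\mathcal D)\le\eta$. The Gaussian law maximizes entropy for a given second moment. Hence every forecast has Bayes risk at least $\sigma_h^2e^{-2\eta}$, and $\operatorname{Eff}\le e^{2\eta}$.

By Pinsker's inequality, replacing $U$ with a copy independent of $\mathcal D$ changes the coverage of $\mathcal C$ by at most $\sqrt{\eta/2}$. A set of length $\ell$ has $N(0,\sigma_h^2)$ probability at most $2\Phi(\ell/(2\sigma_h))-1$, which is concave in $\ell\ge0$. Therefore
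$$1-\tau-\sqrt{\eta/2}\le2\Phi\Big(\frac{\mathbb E|\mathcal C|}{2\sigma_h}\Big)-1.$$
This gives (4) and proves part (a).

**Step 5: parts (b) and (c).** Let the first $K-1$ surrogates be i.i.d. standard normal vectors $w_t$. For (b), take $x_t=(w_t^\top,\dots,w_{t-q}^\top)^\top$ in (3). For (c), take $x_t=w_t$.

In both cases the spectral radius is zero. The surrogate innovation is an invertible linear function of $(w_t,\sqrt r\,\epsilon_t+\sqrt{1-r}\,\epsilon'_t)$, so every $\beta$ gives a model in $\mathcal P(K,0)$. As $\lambda\downarrow0$, the matrix $Q$ decreases to the projection onto $\ker X^\top$.

In (b), the choice $w_{j,t}=\mathbf 1\{t=1-q+(j-1)(q+1)\}$ makes all $n$ coordinate vectors appear among the columns of $X$. Some $n\times n$ minor of $X$ is thus a nonzero polynomial in the $w_{j,t}$, and $X$ has rank $n$ almost surely. So $Q\to0$, and (A.3) with Step 4 proves (b).

In (c), the rows of $X$ are i.i.d. and symmetric, so $\mathbb EQ_F\to(1-(K-1)/n)_+I$. The claim follows from (A.2) and the convexity of matrix inversion. This completes the proof of Theorem 1. ∎

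### A.3 Proof of Lemma 3

**Step 1: transfer functions.** Identify $v\in\mathbb R^d$ with real polynomials $v_1,\dots,v_k$ of degree less than $q$, through $v^\top x_t=\sum_jv_j(\mathsf L)w_{j,t-1}$. Solving (2) gives $v^\top x_t=\sum_j\phi_j(\mathsf L)\xi_{j,t-1}$, where $\phi_{k+1}=0$ and
$$(1-\rho z)^q\phi_j=v_j+2^{q+1}z^q\phi_{j+1}.\tag{A.5}$$
The two terms on the right are orthogonal, and $|1-\rho z|^q\le2^q$ on the circle. Hence
$$\|\phi_{j+1}\|\le\tfrac12\|\phi_j\|,\qquad\|v_j\|\le2^q\|\phi_j\|.\tag{A.6}$$
Since $v^\top\Gamma v=\sum_j\|\phi_j\|^2$, we get $\Gamma\succeq4^{-q}I$.

By (A.6), the map $v\mapsto\phi_1$ is injective. By (A.5), it takes values in the $d$-dimensional space
$$\mathcal K=\{R(z)/(1-\rho z)^d:\ R\text{ a real polynomial of degree less than }d\}.$$
It is therefore a bijection onto $\mathcal K$.

Suppose now that $v_1=\dots=v_{k_0}=0$ and $v^\top\Gamma v=1$. Then (A.5) gives $|\phi_{j+1}|\le|\phi_j|/2$ pointwise on the circle for $j\le k_0$. For a unit vector $g\in\mathbb R^n$, we have $|\hat g|^2\le n$, and so
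$$\mathbb E(g^\top Xv)^2=\sum_j\int|\hat g|^2|\phi_j|^2\le2\int|\hat g|^2|\phi_1|^2+2n4^{-k_0},\qquad\|v\|^2\le2\cdot4^{q-k_0}.\tag{A.7}$$

**Step 2: a frequency band with too many regressors.** Let $b(z)=(z-\rho)/(1-\rho z)$. The Laguerre functions
$$\frac{\sqrt{1-\rho^2}}{1-\rho z}\,b(z)^j,\qquad0\le j<d,$$
lie in $\mathcal K$ and have squared modulus $|b'|\le(1+\rho)/(1-\rho)$ on the circle. The change of variable $e^{i\theta}=b(e^{i\omega})$ shows that they form an orthonormal basis of $\mathcal K$. It also shows that, for even $f$, the quadratic form $\int|\phi|^2(f\circ b)$ has matrix $\mathsf T_d(f)$ in this basis. By Cauchy–Schwarz, $\|\phi\|_\infty^2\le m\|\phi\|^2$ on $\mathcal K$.

Fix a smooth, even, nonzero function $\chi_0$ with values in $[0,1]$, supported where
$$\cos^2(\theta/2)\ge\frac{1+\delta/4}{1+\delta/2}.$$
It depends only on $\delta$. Put $\chi=\chi_0\circ b$. Then $\chi$ is even and $\mathcal E(\chi)=\mathcal E(\chi_0)$. We have
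$$\frac{d\omega}{d\theta}=\frac{1-\rho^2}{|1+\rho e^{i\theta}|^2}\le\frac{1-\rho}{(1+\rho)\cos^2(\theta/2)}.$$
With (A.4), this gives $n\int\chi\le d\int\chi_0/(1+\delta/4)$. Therefore
$$d\int\chi_0-n\int\chi\ge4c_0d,\qquad c_0:=\frac{\delta}{4(4+\delta)}\int\chi_0.\tag{A.8}$$

**Step 3: counting eigenvalues.** Let $\Lambda=c_0d/(2\mathcal E(\chi_0))$. Let $N_1(x)$ count the eigenvalues of $\mathsf T_d(e^{-\Lambda\chi_0})$ that are at most $e^{-x}$. Let $N_2(x)$ count the eigenvalues of $\mathsf T_n(e^{\Lambda\chi})$ that exceed $e^x$.

Both matrices are real symmetric, with spectra in $[e^{-\Lambda},1]$ and $[1,e^\Lambda]$ respectively. So (A.1) yields
$$\int_0^\Lambda N_1(x)\,dx\ge\Lambda d\int\chi_0-\Lambda^2\mathcal E(\chi_0),\qquad\int_0^\Lambda N_2(x)\,dx\le\Lambda n\int\chi+\Lambda^2\mathcal E(\chi_0).$$
Shifting the argument of $N_1$ by $c_0\Lambda$ lowers the first integral by at most $c_0\Lambda d$. By (A.8) and the choice of $\Lambda$, some $x\in[0,\Lambda]$ satisfies
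$$N_1(x+c_0\Lambda)-N_2(x)\ge2c_0d.$$

Take $k_0=\lfloor c_0k\rfloor$ and define two subspaces.

- Let $\mathcal U\subset\mathbb R^d$ consist of those $v$ with $v_1=\dots=v_{k_0}=0$ whose $\phi_1$ lies in the eigenspace counted by $N_1(x+c_0\Lambda)$. Then $\dim\mathcal U\ge N_2(x)+c_0d$.
- Let $\mathcal G\subset\mathbb R^n$ be the orthogonal complement of the eigenspace counted by $N_2(x)$.

For $v\in\mathcal U$ with $v^\top\Gamma v=1$ and a unit vector $g\in\mathcal G$,
$$\int|\hat g|^2|\phi_1|^2\le\sqrt{nm}\,\Big(\int|\hat g|^2e^{\Lambda\chi}\Big)^{1/2}\Big(\int|\phi_1|^2e^{-\Lambda\chi}\Big)^{1/2}\le\sqrt{nm}\,e^{-c_0\Lambda/2}.$$
The quantities $n,m,\lambda$ are at most polynomial in $d$. Hence (A.7) provides $c'=c'(\delta,q)>0$ such that, for large $d$,
$$\mathbb E(g^\top Xv)^2\le e^{-3c'd},\qquad\lambda\|v\|^2\le e^{-c'd}.\tag{A.9}$$

**Step 4: the determinant.** Sum the first bound in (A.9) over a $\Gamma$-orthonormal basis of $\mathcal U$ and an orthonormal basis of $\mathcal G$, and apply Markov's inequality. Outside an event of probability $nde^{-2c'd}$, the projection of $Xv$ onto $\mathcal G$ has squared norm at most $e^{-c'd}v^\top\Gamma v$, simultaneously for all $v\in\mathcal U$.

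The subspace $\{v\in\mathcal U:Xv\in\mathcal G\}$ has dimension at least $c_0d$. By the min–max principle, the matrix $\Gamma^{-1/2}(\lambda I+X^\top X)\Gamma^{-1/2}$ then has at least $c_0d$ eigenvalues that are at most $2e^{-c'd}$.

The trace of this matrix has mean at most $nd+4^q\lambda d$. So all its eigenvalues are at most $e^{c_0c'd/2}$, outside another event whose probability is exponentially small in $d$. Off the two events, for large $d$,
$$\Delta\le(2e^{-c'd})^{c_0d}\,e^{c_0c'd^2/2}\le e^{-c_0c'd^2/4}.$$
This proves Lemma 3. ∎

### A.4 Proof of Lemma 4

Let $J(g)=\int\log^-P_g$. We apply Lemma 2 to a set on which $J$ is small.

**Step 1: the right-hand side of Lemma 2.** Let $f$ be the spectral density of $x_t$. Let $o_1,\dots,o_d$ be orthonormal eigenvectors of $\Gamma^{-1/2}\Gamma_g\Gamma^{-1/2}$, and put $f_i=o_i^\top\Gamma^{-1/2}f\,\Gamma^{-1/2}o_i$.

Each $f_i$ is a probability density, and $\sum_if_i\le m$ by Lemma 1. Jensen's inequality gives
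$$\log\frac{\det\Gamma_g}{\det\Gamma}=\sum_i\log\int nP_gf_i\ge\sum_i\int f_i\log P_g\ge-mJ(g).$$
By Lemma 2, for every $J_0>0$,
$$\mathbb E\big[\Delta^{-1/2}\,\nu_Q(J\le J_0)\big]\le e^{mJ_0/2}.\tag{A.10}$$

**Step 2: a deterministic claim.** We claim that there is $C_2=C_2(h)$ with the following property. If $x\ge0$ and $Q_{ii}\ge e^{-x}$ for some $i>n-h$, then
$$\nu_Q(J\le J_0)\ge\frac12\qquad\text{for }J_0=C_2\Big(1+x+\frac dn\log n\Big).\tag{A.11}$$

Let $\bar P(\omega)$ be the mean of $P_g(\omega)$ under $\nu_Q$. The real or the imaginary part of $\hat g(e^{i\omega})/\sqrt n$ is a centered normal variable with variance at least $\bar P(\omega)/2$. So, for an absolute constant $C$,
$$\mathbb E_{\nu_Q}J\le C+\int\log^-\bar P.\tag{A.12}$$

Since $Q\preceq I$, we have $\bar P\le1$. Since $X$ has rank at most $d$, we have $\int\bar P=\operatorname{tr}Q/n\ge1-d/n$. Hence $|\{\bar P<1/2\}|\le2d/n$.

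Let $\gamma$ be the $i$th column of $Q$ divided by $\sqrt{Q_{ii}}$. Then $\|\gamma\|\le1$ and $Q\succeq\gamma\gamma^\top$, so $\bar P\ge|\hat\gamma|^2/n$. Using this on the set $\{\bar P<1/2\}$ gives
$$\int\log^-\bar P\le\log2+\frac{2d}n\log n+\int\log^-|\hat\gamma|^2.\tag{A.13}$$

Because $i>n-h$, one of the first $h$ coefficients of the polynomial $\hat\gamma$ equals $\sqrt{Q_{ii}}$. By Cauchy's estimate, $|\hat\gamma(z_0)|^2\ge4^{-h}e^{-x}$ at some point with $|z_0|=1/2$. The Poisson kernel at $z_0$ lies between $1/3$ and $3$, and $\log|\hat\gamma|^2$ is subharmonic. Therefore
$$-x-h\log4\le3\int\log^+|\hat\gamma|^2-\frac13\int\log^-|\hat\gamma|^2.$$
Also $\int\log^+|\hat\gamma|^2\le\|\gamma\|^2\le1$. Thus $\int\log^-|\hat\gamma|^2\le3(x+h\log4+3)$. Combining this with (A.12), (A.13) and Markov's inequality proves (A.11).

**Step 3: conclusion.** Take $x=c_1d^2/(8qC_2n)$. By (A.4), for large $L_0$,
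$$mJ_0/2\le qC_2(n+nx+d\log n)\le c_1d^2/4.$$
Then (A.10) and (A.11) give
$$\mathbb P\Big(\max_{i>n-h}Q_{ii}\ge e^{-x},\ \Delta\le e^{-c_1d^2}\Big)\le2e^{-c_1d^2/4}.$$
By Lemma 3 and the bound $Q_{ii}\le1$,
$$\mathbb E\operatorname{tr}Q_F\le h\big(e^{-x}+2e^{-c_1d^2/4}+e^{-c_1d}\big).$$
Since $d\le2qn$, this proves Lemma 4. ∎

### A.5 Proof of Theorem 2

Let $D=(q+1)K$. In this section and the next, $\Gamma$ and $f$ denote the covariance and the spectral density of $z_t$. The matrix $\Gamma$ is invertible because $\Sigma_{SS}$ is. Put
$$V_n=\sum_{t=1}^nz_tz_t^\top,\qquad\mathcal L(n)=\mathbb E\log\frac{\det V_n}{\det\Gamma}.$$
The following lemma is proved in Section A.6.

**Lemma 5.** *Suppose that $K\le(1-\delta)K^*$ and $n\ge(1-\delta/2)T$. For every model in $\mathcal P(K,\rho)$,*
$$D\log n-C_\delta D\log(en/D)\le\mathcal L(n)\le D\log n,$$
*where $C_\delta$ depends only on $\delta$. In particular, $V_n$ is almost surely invertible.*

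All bounds below are uniform over $\mathcal P(K,\rho)$. Draw $n$ uniformly from $\mathcal N$, independently of everything else, and drop it from the notation. The forecast (5) is the conditional mean, given $\mathcal D$, of $\hat\mu_T+a\hat\psi^\top W\hat\epsilon$. By Jensen's inequality, it suffices to bound the risk of this randomized forecast.

**Step 1: leverage.** By stationarity and the matrix determinant lemma, a window of length $n$ has $\mathbb E(-\log\zeta_n)=\mathcal L(n+h)-\mathcal L(n)$. The function $\mathcal L$ is nondecreasing, and $|\mathcal N|\ge\delta T/2$. Telescoping and Lemma 5 give
$$\mathbb E(-\log\zeta)\le\frac h{|\mathcal N|}\{\mathcal L(T+h)-\mathcal L(\min\mathcal N)\}\le\ell_T:=C_3\frac DT\log\frac{eT}D,\tag{A.14}$$
with $C_3=C_3(\delta,h)$. We always have $\ell_T\le C_3$, and $\ell_T\to0$ if $K=o(T)$.

**Step 2: known $\alpha$.** Let $\epsilon$ and $e$ denote the vectors of $\epsilon_t$ and $e_t$ over the window. Since $u_t$ is a fixed linear function of $z_t$, we have $W\epsilon=\zeta u_F+We$. Since $\det(I+G)\ge1+\operatorname{tr}G$, we also have
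$$\|W\|_{\mathrm{Fr}}^2=\zeta^2\operatorname{tr}G\le\zeta(1-\zeta),$$
where $\|\cdot\|_{\mathrm{Fr}}$ is the Frobenius norm.

The forecast $\mu_T+a\psi^\top W\epsilon$ has error
$$\psi^\top e_F+(1-a\zeta)\psi^\top u_F-a\psi^\top We.$$
These three terms are orthogonal, because $(e_t)$ is white noise independent of the surrogates. Write $\psi^\top u_F=\sqrt r\,\sigma_hS$, where $S\sim N(0,1)$. The risk $\mathcal R(a)$ then satisfies
$$\mathcal R(a)/\sigma_h^2\le1-r+r\,\mathbb E[(1-a\zeta)^2S^2]+a^2\,\mathbb E[\zeta(1-\zeta)].\tag{A.15}$$

For part (a), use $(1-a\zeta)^2\le1-a\zeta$. By Jensen's inequality and $\exp(\mathbb E\log S^2)>1/4$,
$$\mathbb E(\zeta S^2)\ge\exp(\mathbb E\log\zeta+\mathbb E\log S^2)\ge e^{-C_3}/4.$$
Thus $\mathcal R(a)/\sigma_h^2\le1-are^{-C_3}/4+a^2/4$. For $a=re^{-C_3}/2$, the right-hand side equals $1-r^2e^{-2C_3}/16$.

For part (b), take $a=1$. By (A.14), $\mathbb E(1-\zeta)\le\ell_T$. Cauchy–Schwarz in (A.15) gives
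$$\mathcal R(1)/\sigma_h^2\le1-r+\sqrt{3\ell_T}+\ell_T\to1-r.$$

**Step 3: estimating $\alpha$.** We show that replacing $\alpha$ by $\hat\alpha$ changes the forecast by $o(1)$ in $L^2$.

The law of $(y_t)$ is the same in all models of the class. The Yule–Walker estimate is always stable, and hence bounded. Sample autocovariances are Gaussian quadratic forms with bias and variance $O(1/T)$, so their errors have sixth moments $O(T^{-3})$. Thus $\mathbb P(\|\hat\alpha-\alpha\|>\varepsilon)=O(T^{-3})$ for each $\varepsilon>0$.

It follows that $\hat\psi$ is bounded, and that $\hat\psi$ and the coefficients of $\hat\mu_T$ converge in $L^4$. The vector $W\epsilon=\zeta u_F+We$ has bounded fourth moments. So $\hat\mu_T-\mu_T$ and $(\hat\psi-\psi)^\top W\epsilon$ tend to zero in $L^2$.

It remains to bound $W(\hat\epsilon-\epsilon)=-WY(\hat\alpha-\alpha)$, where $Y$ has rows $(y_{t-1},\dots,y_{t-p})$ over the window. Let $Y_l$ be its $l$th column. Regress $y_{t-l}$ on $z_t$ over the window, and let $\iota\in\mathbb R^h$ be the prediction errors of this regression at the dates in $F$. Then
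$$WY_l=\zeta\{(y_{t-l})_{t\in F}-\iota\}.$$

Adding the dates in $F$ to the regression increases its residual sum of squares by $\iota^\top(I+G)^{-1}\iota$, which is at least $\zeta\|\iota\|^2$. The expected residual sum of squares over $n$ consecutive dates is nondecreasing in $n$ and at most $n\mathbb Ey_t^2$. Telescoping as in (A.14) gives $\mathbb E(\zeta\|\iota\|^2)=O(1)$. Hence $\mathbb E\|WY\|_{\mathrm{Fr}}^2=O(1)$.

Finally, $\|W\|\le1$ and $\mathbb E\|Y\|_{\mathrm{Fr}}^4=O(T^2)$. Splitting according to whether $\|\hat\alpha-\alpha\|\le\varepsilon$ gives
$$\mathbb E\|WY(\hat\alpha-\alpha)\|^2\le C\varepsilon^2+O(T\cdot T^{-3/2}).$$
Let $T\to\infty$ and then $\varepsilon\to0$. This proves the upper bounds on the risk in (a) and (b). The limit in (b) follows because no forecast has risk below $(1-r)\sigma_h^2$.

**Step 4: the interval.** In part (b), $e_F$ is independent of $(\mathcal D,u_F)$. The convergence of the risk therefore implies
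$$y_{T+h}-\hat y^{(1)}-\psi^\top e_F\to0\quad\text{in }L^2.$$
Let $\Pi$ be the projection onto $\ker Z_T^\top$. On the full window, $\Pi\hat\epsilon=\Pi e-\Pi Y(\hat\alpha-\alpha)$. Here $\|\Pi e\|^2\sim(1-r)\chi^2_{T-D}$, while $\|Y(\hat\alpha-\alpha)\|^2=o_p(T)$. Since $D=o(T)$, we get $\hat\sigma_e^2\to1-r$ in probability.

As $\psi^\top e_F\sim N(0,(1-r)\sigma_h^2)$, Slutsky's theorem gives the claimed coverage and length along every sequence of models. This completes the proof of Theorem 2. ∎

### A.6 Proof of Lemma 5

The upper bound follows from the concavity of $\log\det$. For the lower bound, put $\vartheta=1-\delta/4$ and $m=qK(1+\rho)/(1-\rho)$. The hypotheses give
$$\max(D,m)\le(1-\delta)T\le(1-\delta/2)n\le\vartheta^2n.\tag{A.16}$$

**Step 1: counting small eigenvalues.** Fix $g\ne0$ and $u>0$. Let $N(u)$ be the number of eigenvalues of $\Gamma^{-1}\int P_gf$ that are less than $u$. We claim that, for a constant $M=M(\delta)$,
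$$N(u)\le\vartheta n|\mathcal B|,\qquad\mathcal B:=\{P_g<Mu\}.\tag{A.17}$$
Choose $M$ so large that $\varepsilon^2:=2M^{-\delta/4}$ satisfies $\varepsilon<1$ and $4\varepsilon^2/(1-\varepsilon^2)\le\delta/4$.

If $|\mathcal B|\ge\vartheta$, the claim follows from $N(u)\le D$ and (A.16). So assume $|\mathcal B^c|>\delta/4$.

Let $v$ lie in the span of the eigenvectors counted by $N(u)$, with $v^\top\Gamma v=1$. The spectral density $f_v$ of $v^\top z_t$ satisfies $\int f_v=1$ and $\int P_gf_v<u$. Hence $\int_{\mathcal B^c}f_v\le1/M$. Jensen's inequality, applied separately on $\mathcal B$ and $\mathcal B^c$, gives
$$\int\log f_v\le|\mathcal B|\log\frac1{|\mathcal B|}+|\mathcal B^c|\log\frac1{M|\mathcal B^c|}\le\log\varepsilon^2.$$

Let $\bar s_t=(s_{t-1}^\top,\dots,s_{t-q}^\top)^\top$, and write $v^\top z_t=v_0^\top\xi_t+\bar v^\top\bar s_t$. Here $\bar v$ is a linear function of $v$. The term $v_0^\top\xi_t$ is independent of the past. By the Szegő–Kolmogorov formula, its variance is therefore at most $\varepsilon^2$.

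Consequently, $\bar v^\top\bar s_t$ has variance at least $1-\varepsilon^2$. By the triangle inequality, its spectral mass on $\mathcal B^c$ is at most $(M^{-1/2}+\varepsilon)^2\le4\varepsilon^2$. So $v\mapsto\bar v$ is injective on the span, and each resulting process has at least a fraction $\vartheta$ of its spectral mass in $\mathcal B$.

Sum over a basis of the image that is orthonormal for $\operatorname{Var}(\bar s_t)$. Lemma 1, applied to $\bar s_t$, gives $\vartheta N(u)\le m|\mathcal B|$. With (A.16), this proves (A.17).

Now let $\mu_1,\dots,\mu_D$ be the eigenvalues of $\Gamma^{-1}\int P_gf$. For $s>0$, (A.17) yields
$$\sum_i\log^-\frac{M\mu_i}s=\int_0^{s/M}N(u)\,\frac{du}u\le\vartheta n\int\log^-\frac{P_g}s.$$
Therefore
$$\Big(\prod_i\mu_i\Big)^{-1/2}\le\Big(\frac Ms\Big)^{D/2}\exp\Big\{\frac{\vartheta n}2\int\log^-\frac{P_g}s\Big\}.\tag{A.18}$$

**Step 2: averaging over $g$.** Let $g\sim N(0,I_n)$. Put $t'=t-(n+1)/2$ and
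$$H(\omega)=n^{-1/2}\sum_{t=1}^ng_t\{\cos(t'\omega)+\sin(t'\omega)\}.$$
Then $P_g\ge H^2/2$. The numbers $t'$ are symmetric about zero, so
$$\operatorname{Cov}(H(\omega),H(\omega'))=n^{-1}\sum_t\cos\{t'(\omega-\omega')\}.$$
For every $\omega_0$, the variables $H(\omega_0+2\pi j/n)$, $0\le j<n$, are thus i.i.d. $N(0,1)$.

The quantity $n\int\log^-(P_g/s)$ is the average, over $\omega_0\in[0,2\pi/n)$, of the sum of $\log^-(P_g/s)$ on this grid. By Jensen's inequality, with $S\sim N(0,1)$,
$$\mathbb E\exp\Big\{\frac{\vartheta n}2\int\log^-\frac{P_g}s\Big\}\le\Big[\mathbb E\max\big\{1,(2s/S^2)^{\vartheta/2}\big\}\Big]^n\le\exp\Big\{\frac{2n\sqrt{2s}}{1-\vartheta}\Big\}.\tag{A.19}$$
The expectation in the middle is finite because $\vartheta<1$. This is where the position of the threshold matters.

**Step 3: conclusion.** Apply Lemma 2 with $\mathcal S=\mathbb R^n$, and let $\lambda\downarrow0$ by monotone convergence. Take $s=(D/n)^2$ in (A.18) and (A.19). We obtain
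$$\mathbb E\Big(\frac{\det(V_n/n)}{\det\Gamma}\Big)^{-1/2}=\mathbb E\Big(\prod_i\mu_i\Big)^{-1/2}\le\Big(\frac{\sqrt M\,n}D\Big)^D\exp\Big\{\frac{2\sqrt2\,D}{1-\vartheta}\Big\}.$$
By Jensen's inequality, the left-hand side is at least $\exp\{-(\mathcal L(n)-D\log n)/2\}$. This proves Lemma 5. ∎

### A.7 Proof of Theorem 3

Consider part (a). The case $\kappa=0$ follows from Theorem 2(b). The case $0<\kappa<\kappa^*$ follows from Theorems 2(a) and 1(c). If $\kappa>\kappa^*$, then for all large $T$ either Theorem 1(a) applies with a fixed $\delta>0$, or Theorem 1(b) applies.

In part (b), we have $K=o(T)$ and $K^*\sim(1-\rho)T/(2q)$. If $\kappa<1/(2q)$, then Theorem 2(b) applies. If $\kappa>1/(2q)$, then Theorem 1(a) applies, and $K^2/T\sim\kappa^2(1-\rho)^2T\to\infty$. This completes the proof of Theorem 3. ∎
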